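# Multi-Agent Bayesian Optimization with Model-Free Safety and Minimax Regret against the Global Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ agents that minimize a sum of nonconvex black-box objectives under shared additive black-box constraints. Given one baseline decision with slack $\xi$, our algorithm satisfies these constraints in every round, with high probability, for arbitrary bounded functions. Safety does not depend on a kernel, a norm bound or a Lipschitz constant. If the kernel model is correct, the regret against the global optimum is $\tilde{\mathcal O}\big(\frac N\xi(\sum_i\sqrt{T\gamma_i^T}+T)\big)$, where $\gamma_i^T$ is the information gain of agent $i$. For Matérn kernels and any fixed number $m\ge2$ of constraints, we prove a lower bound that matches in $N$, $T$ and $\xi$ up to logarithms, even for centralized algorithms that trust the model. When $\xi$ is proportional to $N$ and $T\le N^2$, this is the regret of $N$ unconstrained problems. We also show how to make any optimizer safe as a black box, and we determine exactly when safe convergence to the global optimum is possible.

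## 1. Introduction

Bayesian optimization (BO) minimizes an expensive unknown function by letting a Gaussian process surrogate select the experiments [1]. Without constraints, its regret after $T$ rounds is well understood. Up to logarithms, the optimal rate is $\sqrt{T\gamma^T}$, where $\gamma^T$ is the maximum information gain [2, 3, 4].

Unknown constraints force a choice. Optimistic and primal-dual methods [5, 6] compete with the global optimum, but they run infeasible experiments. Safe methods such as SafeOpt [7] avoid infeasible experiments, but they compete only with the best point reachable from a safe seed. Their safety also rests on smoothness bounds that are hard to verify [8]. Global safe optimization has required further structure, such as backup policies in a dynamical system [9], a monotone safety variable [10], or a kernel that extrapolates from the seed [11].

Many applications involve many agents that share a resource, such as buildings on one electrical feeder. Xu, Jiang, Svetozarevic and Jones [12] formulated this problem and gave a distributed primal-dual algorithm with regret guarantees. They control the time average of the constraints, so an overload in one round can be offset in another. They bound the violation without such offsets only under extra conditions, and they give an instance on which it is linear in $T$. A distributed version of SafeOpt was studied through simulations in [13].

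Constraints that must hold in every round also appear in the bandit literature. Linear models permit cautious moves away from a safe action [14, 15], including in pricing for many users [16]. Katariya et al. [17] interleave new items with baseline items in matroid semi-bandits, under a constraint that the optimum satisfies automatically. Hou et al. [18] constrain a sum of variances over finitely many items. These results do not cover the nonconvex black-box problem of [12].

This paper shows that additive coupling removes both limitations of safe BO. The contributions are as follows.

- We give an algorithm that is safe in every round for all bounded functions and has a regret bound against the global optimum when the kernel model holds (Thm. 4.1). To our knowledge, no earlier method has both properties.
- We prove a matching lower bound for Matérn kernels (Thm. 4.2). Safety under a wrong model therefore costs only logarithmic factors more than safety under a correct one.
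- We convert any optimizer, including a heuristic, into a safe one (Thm. 4.3).
- We characterize when safe no-regret learning is possible for fixed $N$. The threshold on the slack is exactly the range of one agent's contribution (Thm. 4.4).

Several ingredients are borrowed. Sums of many nonconvex problems are nearly convex [19, 20]. Mixing with a baseline follows [15, 17], and gradual release to random subpopulations is standard in online experimentation [21]. Our rounding is the cube method [22], analyzed with a concave potential in the spirit of [23]. The estimator and the elimination scheme adapt [3], and one part of the lower bound adapts [2]. The main new step is to use the surrogate only to balance the rounding, while the agents measure the risk that the surrogate misses.

## 2. Problem Formulation

Agent $i\in[N]$ chooses $x_i$ in a compact set $\mathcal X^i\subset\mathbb R^{d_i}$. Following [12], the problem is

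$$
\min_x\ f(x):=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad g(x):=\sum_{i=1}^Ng_i(x_i)\le0,\qquad Ax:=\sum_{i=1}^NA_ix_i=b. \tag{2.1}
$$

The measurable functions $f_i$ and $g_i=(g_{i,1},\dots,g_{i,m})$ are unknown. The matrices $A_i$ and the vector $b\in\mathbb R^l$ are known, and $l=0$ is allowed. We write $f^\star$ for the infimum in (2.1) and $\mathbf 1$ for the all-ones vector.

**Assumption 1 (Bounded Contributions).** $|f_i|\le1$ and $|g_{i,j}|\le1$ for all $i,j$.

**Assumption 2 (Safe Baseline).** A point $x^0$ and a number $\xi\in(0,N]$ are known such that $g(x^0)\le-\xi\mathbf 1$ and $Ax^0=b$.

This is stronger than the slackness assumption of [12], but some feasible point must be known if the first round is to be safe. When the budget grows with the population, $\xi$ is proportional to $N$.

**Assumption 3 (Observation Model).** In round $t$, agent $i$ observes $y^t_{i,0}=f_i(x_i^t)+\zeta^t_{i,0}$ and $y^t_{i,j}=g_{i,j}(x_i^t)+\zeta^t_{i,j}$ for $j\in[m]$. The arrays $\zeta^t$ are i.i.d. over $t$ and independent of the algorithm's randomization. Their entries have mean zero and variance at most one.

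An instance satisfying Assumptions 1–3 is called *bounded*. The next assumption is used only for regret.

**Assumption 4 (Regularity).** The functions $f_i$ and $g_{i,j}$ have norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$ with $k_i(z,z)\le1$. There is a finite grid $\mathcal Z^i\subseteq\mathcal X^i$ containing $x_i^0$ such that every $z\in\mathcal X^i$ admits a random grid point $z'$ with

$$A_i\,\mathbb Ez'=A_iz,\qquad \|k_i(z,\cdot)-\mathbb Ek_i(z',\cdot)\|\le1/(BN).$$

A finite domain can be its own grid. On a box with a Matérn or squared exponential kernel, round $z$ without bias to the vertices of its cell in a regular grid. A mesh polynomially small in $BN$ suffices, and the grid size enters our bounds only through its logarithm.

**Notations.** A *plan* $\pi=(\pi_i)$ assigns to each agent a finitely supported distribution on $\mathcal X^i$. Points are identified with deterministic plans. We write

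$$f(\pi)=\sum_i\mathbb E_{\pi_i}f_i,\qquad g(\pi)=\sum_i\mathbb E_{\pi_i}g_i,\qquad G(\pi)=\max_j\,[g(\pi)_j]^+,$$

where $[\cdot]^+=\max\{\cdot,0\}$. The polytope $\Pi$ consists of the plans on the grids that satisfy $\sum_iA_i\mathbb E_{\pi_i}x_i=b$. For a horizon $T$ and $\delta\in(0,1)$, set

$$D=m+l+1,\quad L=\Big\lceil\ln\frac{6DT\sum_i|\mathcal Z^i|}{\delta}\Big\rceil,\quad K=8L,\quad\kappa=4DL,\quad\Lambda=\frac{4N}\xi .$$

Finally, $\alpha=\max_i\max_{z,z'\in\mathcal X^i}\|A_i(z-z')\|_\infty$. All proofs are in the appendices.

## 3. Preliminaries

### 3.1. Performance metric

The regret, strong violation and affine shift are

$$\mathcal R_T=\sum_{t=1}^T\big(f(x^t)-f^\star\big),\qquad\mathcal V_T^+=\sum_{t=1}^TG(x^t),\qquad\mathcal S_T=\Big\|\sum_{t=1}^T(Ax^t-b)\Big\|_2 .$$

An algorithm is *$\delta$-safe* on a class of instances if $\Pr(\mathcal V_T^+=0)\ge1-\delta$ on each instance in the class. This is a requirement on the decisions actually played.

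### 3.2. Kernel regression

Given $Kn$ numbers, their *median of means* is a median of the averages of $K$ consecutive groups of size $n$.

**Lemma 3.1.** *For i.i.d. variables of variance at most $v$, the median of means is within $2\sqrt{v/n}$ of the expectation with probability at least $1-e^{-L}$.*

For $z\in\mathcal Z^i$, regard $\phi_i(z)=k_i(z,\cdot)$ as a vector in the finite-dimensional span of these functions. For a plan $\pi$ on the grids and an integer $n\ge1$, define

$$V_i=I+n\,\mathbb E_{\pi_i}\phi_i\phi_i^\top,\qquad\sigma_i(z)^2=\phi_i(z)^\top V_i^{-1}\phi_i(z),\qquad W_n(\pi)=\sum_i\sqrt{1+\ln\det V_i}.$$

Thus $\sigma_i^2$ is the Gaussian process posterior variance for the fractional design $n\pi_i$. The maximum information gain is

$$\gamma_i^n=\sup_{z_1,\dots,z_n\in\mathcal X^i}\tfrac12\ln\det\big(I+(k_i(z_s,z_t))_{s,t}\big).$$

Let $h$ be $f_i$ or $g_{i,j}$. Suppose agent $i$ has $Kn$ independent pairs $(X,y)$, where $X\sim\pi_i$ and $y$ is a noisy evaluation of $h(X)$. For $z\in\mathcal Z^i$, it sets

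$$\hat h(z)=\text{the median of means of }\ n\,\phi_i(z)^\top V_i^{-1}\phi_i(X)\,y,\ \text{ clipped to }[-1,1]. \tag{3.1}$$

**Lemma 3.2.** *Under Assumptions 1–4, each $z\in\mathcal Z^i$ satisfies $|\hat h(z)-h(z)|\le(B+3)\sigma_i(z)$ with probability at least $1-e^{-L}$.*

**Lemma 3.3.** *Let $k_i(z,z)\le1$, let $\pi$ maximize $W_n$ over a compact convex set $P\subseteq\Pi$, and compute $\sigma_i$ from $\pi$. Then*

$$\max_{\pi'\in P}\sum_i\mathbb E_{\pi_i'}\sigma_i\le\frac{W_n(\pi)}{\sqrt n},\qquad W_n(\pi)\le\sum_i\sqrt{1+5\gamma_i^n}.$$

### 3.3. Balanced sampling

Independent sampling from a plan can make the constraints fluctuate by order $\sqrt N$. The next lemma nearly removes the predicted part of this fluctuation while keeping concentration for the unknown part.

**Lemma 3.4.** *Let each agent have a distribution $p_i$ on finitely many options $\omega$, with vectors $a_i(\omega)\in\mathbb R^{D-1}$. One can draw $(\omega_1,\dots,\omega_N)$ so that:*

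1. *$\omega_i\sim p_i$ for each $i$.*
2. *Each coordinate of $\sum_i\big(a_i(\omega_i)-\mathbb E_{p_i}a_i\big)$ is, in absolute value, at most $D-1$ times the largest range of that coordinate over one agent's options.*
3. *For all real functions $h_i$, $\ \mathbb E\exp\big(\frac1D\sum_ih_i(\omega_i)\big)\le\prod_i\big(\mathbb E_{p_i}e^{h_i}\big)^{1/D}$.*

## 4. Algorithm and Theoretical Guarantees

Suppose we want to execute a plan $\pi$ and have predictions $\hat g_{i,j}\in[-1,1]$ that may be wrong. With probability $q$, agent $i$ is *active* and plays a draw from $\pi_i$. Otherwise it takes an idle option $\bot$, which plays $x_i^0$ and has its own prediction $\hat g_i(\bot)$. We couple these choices by Lem. 3.4 with $a_i=(\hat g_i,A_ix_i)$. Define

$$U_{i,j}=\mathbb E_{\pi_i}\Big[g_{i,j}+\tfrac12(g_{i,j}-\hat g_{i,j})^2\Big],\qquad U=\max_j\Big[\sum_iU_{i,j}\Big]^+. \tag{4.1}$$

Once the baseline has been measured, the draw satisfies, with high probability,

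$$g(x)_j\le qU-(1-q)\,\xi/2+\kappa .$$

So the single number $U$ determines a safe value of $q$. Moreover, $U$ can be measured without a model. If a draw $X\sim\pi_i$ is played twice, with observations $y$ and $y'$, then

$$Y_{i,j}=y_{i,j}+\tfrac12\big(y_{i,j}-\hat g_{i,j}(X)\big)\big(y'_{i,j}-\hat g_{i,j}(X)\big) \tag{4.2}$$

has mean $U_{i,j}$. Alg. 1 starts from the trivial bound $U\le3N$ and resets $q$ as the measurements improve.

**Algorithm 1: Rollout$(\pi,\hat g,r)$.** Set $u_0=3N$. For stages $s=0,\dots,r$:

1. Set $q_s=(\xi/2-\kappa)/(\xi/2+u_s)$.
2. Make independent balanced draws with activity probability $q_s$, playing each for two rounds. Stop when every agent has been active in at least $K2^s$ draws of this stage.
3. Agent $i$ keeps its first $K2^s$ active draws and computes the median of means $\hat U_{i,j}$ of (4.2).
4. Set $u_{s+1}=\max_j\big[\sum_i\hat U_{i,j}+8N2^{-s/2}\big]^+$.

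Alg. 2 chooses the plans by elimination on an exact penalty function. It is stopped after $T$ rounds.

**Algorithm 2: Safe multi-agent BO.**

1. If $\xi<4\kappa$, play $x^0$ throughout.
2. Otherwise play $x^0$ for $K\lceil\Lambda\rceil$ rounds. Let $\hat g_{i,j}(\bot)$ be the median of means of the observations, clipped to $[-1,1]$. These values stay fixed.
3. Set $P_0=\Pi$, and $\hat g^{-1}=0$ on the grids. For phases $r=0,1,\dots$:
   - **Design.** Let $\pi^r$ maximize $W_{2^r}$ over $P_r$, and set $w_r=(B+3)2^{-r/2}W_{2^r}(\pi^r)$.
   - **Execution.** Run Rollout$(\pi^r,\hat g^{r-1},r)$.
   - **Local estimation.** Compute $\hat f_i^r,\hat g_i^r$ by (3.1) with $n=2^r$, using the first observation of each draw kept in stage $r$.
   - **Elimination.** With $\hat F_r(\pi)=\hat f^r(\pi)+\Lambda\max_j[\hat g^r(\pi)_j]^+$, set
   $$P_{r+1}=\Big\{\pi\in P_r:\ \hat F_r(\pi)\le\min_{P_r}\hat F_r+4\Lambda w_r\Big\}.$$

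**Remark 1 (Communication and Computation).** Raw observations stay with the agents. A balanced draw takes $\mathcal O(D^3)$ transmitted numbers per agent on average (Appendix A.1). Each of the $\mathcal O(\log T)$ phases solves two convex programs with one block per agent and $\mathcal O(D\log T)$ linear coupling constraints. These programs have the form used in dual decomposition and need no experiments. We assume they are solved exactly, and we do not bound the communication this takes.

### 4.1. Bounding regret, violation and shift

**Theorem 4.1.**

1. *Whatever kernels, grids containing $x^0$, and norm bound it is given, Alg. 2 is $\delta$-safe on all bounded instances. It always satisfies $\|Ax^t-b\|_\infty\le(m+l)\alpha$.*
2. *If Assumption 4 also holds, then with probability at least $1-\delta$ we have $\mathcal V_T^+=0$, $\ \mathcal S_T\le3D\alpha\sqrt{lLT}$, and*
$$\mathcal R_T\le C\,\frac N\xi\Big((B+1)\sqrt{LT}\sum_{i=1}^N\sqrt{1+\gamma_i^T}\ +\ DLT\Big),$$
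*where $C$ is an absolute constant.*

Fix $m$, $l$ and $B$. If $\xi$ is proportional to $N$ and $T\le N^2$, the regret is $\tilde{\mathcal O}(\sum_i\sqrt{T(1+\gamma_i^T)})$. This is the sum of the optimal rates of $N$ separate unconstrained problems.

For comparison, [12] treats $\xi$ as a constant and obtains regret $\tilde{\mathcal O}(N\sum_i\gamma_i^T\sqrt T+N^2\sqrt T)$ with feasibility on average. That result needs $\gamma_i^T=o(\sqrt T)$, which Thm. 4.1 does not. It has no term linear in $T$, but Section 4.2 shows that every safe algorithm must incur one.

**Remark 2 (Affine Constraints).** The affine residual in each round is at most the range of $m+l$ agents. It cannot be zero in general. If $\mathcal X^i=\{0,1\}$, $A=(1,\dots,1,1-N)$ and $b=0$, the only exact solutions are $x^0=0$ and $\mathbf 1$. An algorithm restricted to these points cannot test the second one safely.

### 4.2. A matching lower bound

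Fix $B>0$ and a normalized Matérn kernel of smoothness $\nu>0$ on $\mathcal X^i=[0,1]^d$. Let $\mathcal C$ be the class of instances satisfying Assumptions 1–4 with $l=0$, $x_i^0=(1,\dots,1)$ and independent standard Gaussian noise.

**Theorem 4.2.** *There is $c>0$, depending only on the kernel and $B$, with the following property. Let $N\ge3$, $m\ge2$, $\xi\le cN$ and $\delta\le1/12$. For every algorithm that is $\delta$-safe on $\mathcal C$, there is an instance in $\mathcal C$ on which, with probability at least $1/4$,*

$$\mathcal R_T\ge c\,\min\Big\{NT,\ \frac N\xi\Big(NT^{\frac{\nu+d}{2\nu+d}}+T\Big)\Big\}. \tag{4.3}$$

*For $m=1$, the same holds with the last $T$ replaced by $T\xi/N$.*

For this kernel, $\gamma_i^T=\tilde{\mathcal O}(T^{d/(2\nu+d)})$ ([24]; see also Appendix B), and $\mathcal R_T\le2NT$ always holds. Hence (4.3) is the minimax safe regret, up to logarithms, for every fixed $m\ge2$. It is also the minimax rate for $m=1$ when $\xi$ is proportional to $N$. The rate is the same whether safety is required only on $\mathcal C$ or on all bounded instances.

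### 4.3. Making an arbitrary optimizer safe

Alg. 2 changes its plan rarely. An optimizer that changes every decision in every round can also be made safe, with a larger margin.

**Theorem 4.3.** *Let $l=0$, and let the noises of different agents be independent. For every algorithm $\mathsf A$, there is an algorithm that uses $\mathsf A$ as a black box and, on every bounded instance, satisfies $\mathcal V_T^+=0$ and*

$$\mathcal R_T=\tilde{\mathcal O}\Big(N+\sum_{t=1}^T[f(\tilde x^t)-f^\star]^++\frac N\xi\sum_{t=1}^TG(\tilde x^t)+\frac N\xi\sqrt N\,T\Big)$$

*with probability at least $1-\delta$. Here $(\tilde x^t)$ has the law of the queries of $\mathsf A$ run on its own, and $\tilde{\mathcal O}$ hides only logarithms of $N,m,T,1/\delta$.*

When $\xi$ is proportional to $N$, the last term is $\tilde{\mathcal O}(N^{-1/2})$ per agent and round.

### 4.4. Exact conditions for convergence

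Now fix $N$ and the instance, and let $T\to\infty$. Write $f^\circ=\inf\{f(x):g(x)<0\}$, with strict inequality in every coordinate.

**Theorem 4.4.** *Let $l=0$, and call an algorithm safe if it is $\delta$-safe on all bounded instances. Each conclusion below holds with probability at least $1-\delta$.*

1. *If $\xi\ge2$, one safe algorithm achieves $\mathcal R_T\le T(f^\circ-f^\star)+o(T)$ and $f(x^T)\le f^\circ+o(1)$ on every continuous bounded instance.*
2. *On every bounded instance with $\sup|g_{i,j}|<1$ and independent standard Gaussian noise, every safe algorithm has $\mathcal R_T\ge T(f^\circ-f^\star)$.*
3. *If $\xi<2$, $N\ge2$ and $|\mathcal X^1|\ge2$, there is a continuous bounded instance with $f^\circ=f^\star$ on which every safe algorithm has $\mathcal R_T=T$.*

Thus, for $\xi\ge2$, the condition for safe convergence to the global optimum is $f^\circ=f^\star$. This says that the monotone function $s\mapsto\inf\{f(x):g(x)\le s\mathbf 1\}$ is left-continuous at zero. It therefore holds for all but countably many shifts of the budget.

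## 5. An Illustrative Example

Take $N$ copies of the oscillating example of [12], rescaled by $1/2$, with $N$ divisible by three:

| $x_i$ | $-1$ | $0$ | $1$ |
|---|---|---|---|
| $f_i$ | $1/2$ | $1/4$ | $-1/2$ |
| $g_i$ | $-1/2$ | $0$ | $1$ |

Since $f_i+\frac23g_i\ge\frac16$, it is optimal to put one third of the agents at $1$ and the rest at $-1$. With known functions and common tie-breaking, all agents respond identically to a price. The primal-dual iteration then exceeds the budget by $N$ in about one third of the rounds.

Alg. 2 forms the mixture across agents within each round. The baseline $x^0=-\mathbf 1$ has slack $N/2$, so Thm. 4.1 gives zero violation and regret $\tilde{\mathcal O}(N\sqrt T+T)$.

## 6. Conclusion and Future Work

Additive coupling lets agents explore their whole domains while the shared constraints hold in every round, even if the surrogate is wrong. For Matérn kernels, we determined the cost of this guarantee up to logarithms. We have not determined the optimal dependence on $m$ and $l$, or the linear term when $m=1$ and $\xi\ll N$. Another open case is the one in which only the total constraint value is measured.

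## Appendix A. Proof of Thm. 4.1

### A.1. Proofs of the preliminary lemmas

*Proof of Lem. 3.1.* By Chebyshev's inequality, each group average misses the stated interval with probability at most $1/4$. By Hoeffding's inequality, at least half of them miss it with probability at most $e^{-K/8}=e^{-L}$. ∎

*Proof of Lem. 3.2.* Drop the index $i$ and put $\Sigma=\mathbb E_\pi\phi\phi^\top$. On the grid, $h=\phi^\top\theta$ with $\|\theta\|\le B$. The variable in (3.1) has mean

$$\phi(z)^\top V^{-1}n\Sigma\,\theta=h(z)-\phi(z)^\top V^{-1}\theta .$$

Since $V\succeq I$, the bias is at most $B\sigma(z)$. Since $\mathbb E[y^2\mid X]\le2$ and $n\Sigma\preceq V$, the second moment is at most $2n\sigma(z)^2$. Lem. 3.1 adds an error of at most $2\sqrt2\,\sigma(z)$, and clipping cannot increase the error. ∎

*Proof of Lem. 3.3.* Put $\ell_i=\ln\det V_i$. The derivative of $W_n$ at $\pi$ in the direction $\pi'-\pi$ is nonpositive. Also $n\,\mathbb E_{\pi_i}\sigma_i^2=\operatorname{tr}(I-V_i^{-1})\le\ell_i$. Therefore

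$$\sum_i\frac{n\,\mathbb E_{\pi_i'}\sigma_i^2}{\sqrt{1+\ell_i}}\le\sum_i\frac{n\,\mathbb E_{\pi_i}\sigma_i^2}{\sqrt{1+\ell_i}}\le W_n(\pi).$$

The Cauchy–Schwarz inequality, with weights $\sqrt{1+\ell_i}$, gives the first claim.

For the second claim, drop $i$. Starting from $M_0=I$, let $z_t$ maximize $\phi(z)^\top M_{t-1}^{-1}\phi(z)$ over the grid, call the maximum $v_t\le1$, and set $M_t=M_{t-1}+\phi(z_t)\phi(z_t)^\top$. Then

$$2\gamma^n\ge\ln\det M_n=\sum_{t=1}^n\ln(1+v_t)\ge n\ln2\cdot\max_z\phi(z)^\top M_n^{-1}\phi(z).$$

Monotonicity and concavity of $\ln\det$ now give

$$\ell\le\ln\det(M_n+n\Sigma)\le\ln\det M_n+n\operatorname{tr}(M_n^{-1}\Sigma)\le(2+2/\ln2)\gamma^n\le5\gamma^n.\qquad∎$$

*Proof of Lem. 3.4.* We update $p=(p_i)$ by random moves. Call an agent undecided if its current distribution is not a point mass.

While at least $D$ agents are undecided, choose $D$ of them, and for each choose two options $\omega_i',\omega_i''$ of positive probability. The $D$ vectors $a_i(\omega_i')-a_i(\omega_i'')$ lie in $\mathbb R^{D-1}$, so they have a nontrivial linear relation with coefficients $c_i$. Transferring mass $\tau c_i$ from $\omega_i''$ to $\omega_i'$ preserves $\sum_i\mathbb E_{p_i}a_i$. The admissible values of $\tau$ form a compact interval with zero in its interior. Move to one of its endpoints, chosen so that $\mathbb E\tau=0$.

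Each move removes an option from some support, so this process ends. The remaining undecided agents, at most $D-1$ of them, then sample from their current distributions one at a time.

The process $p$ is a martingale, which proves claim 1. Only the final samples change $\sum_i\mathbb E_{p_i}a_i$, which proves claim 2. For claim 3, consider

$$\Phi(p)=\prod_i\big(\mathbb E_{p_i}e^{h_i}\big)^{1/D}.$$

Each move changes at most $D$ factors, and a geometric mean of $D$ positive affine functions is concave. Hence $\Phi(p)$ is a supermartingale. Its initial value and its expected final value are the two sides of claim 3. ∎

For Remark 1, each agent can first reduce its own support to $D$ options by mean-zero moves that preserve its total mass and $\mathbb E_{p_i}a_i$. The proof covers these moves too. At most $ND$ joint moves remain, and each needs $\mathcal O(D^2)$ transmitted numbers.

### A.2. The good event

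If $\xi<4\kappa$, playing $x^0$ is feasible and has regret at most $2NT\le8\kappa NT/\xi$, so the theorem holds. Assume from now on that $\xi\ge4\kappa$.

Whatever the data, every $P_r$ is a nonempty polytope in $\Pi$ and every $q_s$ lies in $(0,1)$. Hence every stage ends almost surely. For the analysis, let the algorithm continue beyond round $T$.

Given the history before a stage, its draws and noises are i.i.d. The successive active draws of agent $i$ are therefore i.i.d. with law $\pi_i$ and carry fresh noise. Each individual inequality in the following list fails with probability at most $e^{-L}$.

**(E1)** For all $i,j$, $\ |\hat g_{i,j}(\bot)-g_{i,j}(x_i^0)|\le\sqrt{\xi/N}$. This is Lem. 3.1 with $n=\lceil\Lambda\rceil$.

**(E2)** For each of the first $T$ draws and each $j$,

$$g(x)_j\le\sum_i\mathbb E_{p_i}\big[g_{i,j}+\tfrac12\varepsilon_{i,j}^2\big]+\kappa, \tag{A.1}$$

where $p_i$ is the law of agent $i$'s option and $\varepsilon_{i,j}=g_{i,j}-\hat g_{i,j}\in[-2,2]$.

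To prove this, apply Lem. 3.4(3) with $h_i=\varepsilon_{i,j}/2$, and use $e^h\le1+h+h^2$ for $|h|\le1$. By Markov's inequality, except with probability $e^{-L}$,

$$\sum_i\varepsilon_{i,j}(\omega_i)\le\sum_i\mathbb E_{p_i}\big[\varepsilon_{i,j}+\tfrac12\varepsilon_{i,j}^2\big]+2DL .$$

Lem. 3.4(2) gives $\sum_i\hat g_{i,j}(\omega_i)\le\sum_i\mathbb E_{p_i}\hat g_{i,j}+2D$. Adding the two inequalities proves (A.1).

**(E3)** In each of the first $T$ stages, $|\hat U_{i,j}-U_{i,j}|\le8\cdot2^{-s/2}$, and each agent obtains its $K2^s$ active draws within $3K2^s/q_s$ draws.

For the first statement, the two plays have independent noise, so $\mathbb EY_{i,j}=U_{i,j}$ and $(\mathbb EY_{i,j}^2)^{1/2}\le\sqrt2+5/2<4$. Lem. 3.1 then applies. For the second, the number of active draws among the first $\lceil2K2^s/q_s\rceil$ is binomial with mean $\mu\ge2K2^s$. It is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-L}$.

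**(E4)** If Assumption 4 holds, the bound of Lem. 3.2 holds for every function and grid point in each of the first $T$ phases.

**(E5)** Let $\bar f^t$ be the conditional mean of $f(x^t)$ just before the draw that produces $x^t$, with $\bar f^t=f(x^0)$ in the initial rounds. Then

$$\sum_{t=1}^T\big(f(x^t)-\bar f^t\big)\le3N\sqrt{LT},\qquad\pm\sum_{t=1}^T(Ax^t-b)_k\le3D\alpha\sqrt{LT}\quad(k\in[l]).$$

These follow from the Azuma–Hoeffding inequality over at most $T$ draws. An increment of the first sum lies in an interval of length $4N$. For the second, every draw has $\mathbb E\,Ax=b$, so Lem. 3.4(2) gives

$$\|Ax^t-b\|_\infty\le(m+l)\alpha. \tag{A.2}$$

The list has at most $6DT\sum_i|\mathcal Z^i|$ inequalities, so all hold together with probability at least $1-\delta$. The rest of this appendix works on that event.

### A.3. Bound the violation

**Lemma A.1.** *Under Assumptions 1–3, $g(x^t)\le0$ for all $t\le T$. In each stage begun by round $T$,*

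$$U\le u_s\le U+23N2^{-s/2}. \tag{A.3}$$

*Proof.* For $s=0$, (A.3) follows from $0\le U\le3N$. For $s\ge1$, (E3) gives $U\le u_s\le U+16N2^{-(s-1)/2}$.

By (E1), the idle options satisfy $\sum_i\big(g_{i,j}(x_i^0)+\frac12\varepsilon_{i,j}(\bot)^2\big)\le-\xi/2$. Thus (A.1) and the definition of $q_s$ yield

$$g(x^t)_j\le q_su_s-(1-q_s)\,\xi/2+\kappa=0.\qquad∎$$

### A.4. Bound the regret

**Lemma A.2.** *The call Rollout$(\pi,\hat g,r)$ contributes to $\sum_{t\le T}(\bar f^t-f^\star)$ at most*

$$12K2^r\Big([f(\pi)-f^\star]^++2\Lambda\big(U+\kappa+40N2^{-r/2}\big)\Big).$$

*Proof.* By (E3), stage $s$ lasts at most $6K2^s/q_s$ rounds. In each of them,

$$\bar f^t-f^\star\le q_s[f(\pi)-f^\star]^++2N(1-q_s).$$

Since $\xi\ge4\kappa$,

$$2N\,\frac{1-q_s}{q_s}=2N\,\frac{u_s+\kappa}{\xi/2-\kappa}\le2\Lambda(u_s+\kappa).$$

Insert (A.3) and sum over the stages, using $\sum_{s\le r}2^s\le2\cdot2^r$ and $\sum_{s\le r}2^{s/2}\le3.42\cdot2^{r/2}$. ∎

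Let $\pi^\star$ minimize $f$ over $\{\pi\in\Pi:G(\pi)=0\}$, and put $F=f+\Lambda G$.

**Lemma A.3.** *Every $\pi\in\Pi$ satisfies $F(\pi)-F(\pi^\star)\ge\frac\Lambda2G(\pi)$. Under Assumption 4, $f(\pi^\star)\le f^\star+\Lambda$.*

*Proof.* Mix $\pi$ with $x^0$, giving weight $G(\pi)/(\xi+G(\pi))$ to $x^0$. The mixture lies in $\Pi$ and has $G=0$. Hence

$$f(\pi^\star)\le f(\pi)+2NG(\pi)/\xi=f(\pi)+\tfrac\Lambda2G(\pi),$$

which is the first claim. Assumption 4 turns any feasible $x$ into a plan $\pi\in\Pi$ with $f(\pi)\le f(x)+1$ and $G(\pi)\le1$. Apply the same inequality and use $\Lambda\ge4$. ∎

**Lemma A.4.** *Under Assumption 4, each phase $r\ge1$ begun by round $T$ satisfies*

$$f(\pi^r)-f^\star\le\Lambda(8w_{r-1}+1),\qquad U\le17w_{r-1},$$

*where $U$ is computed from $\pi^r$ and $\hat g^{r-1}$.*

*Proof.* By (E4) and Lem. 3.3, every $\pi\in P_{r-1}$ satisfies

$$\sum_i\mathbb E_{\pi_i}|\hat f_i^{r-1}-f_i|\le w_{r-1},\qquad\sum_i\mathbb E_{\pi_i}|\hat g^{r-1}_{i,j}-g_{i,j}|\le w_{r-1}. \tag{A.4}$$

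So $|\hat F_{r-1}-F|\le2\Lambda w_{r-1}$ on $P_{r-1}$. By Lem. A.3, $\pi^\star$ minimizes $F$ on $\Pi$, so by induction it is never eliminated. The elimination rule then gives

$$F(\pi^r)-F(\pi^\star)\le8\Lambda w_{r-1}.$$

Lem. A.3 yields the first claim and $G(\pi^r)\le16w_{r-1}$. Finally, $\frac12\varepsilon^2\le|\varepsilon|$ on $[-2,2]$ and $\pi^r\in P_{r-1}$. Hence (4.1) and (A.4) give $U\le G(\pi^r)+w_{r-1}$. ∎

### A.5. Main proof of Thm. 4.1

Part 1 follows from Lem. A.1 and (A.2), neither of which uses (E4). The bound on $\mathcal S_T$ follows from (E5).

For the regret, put $\Gamma=\sum_i\sqrt{1+5\gamma_i^T}\ge N$ and $\bar w_r=(B+3)\Gamma2^{-r/2}$. Phase $r$ starts only after at least $K2^r$ rounds, so every relevant phase has $K2^r\le T$. Lem. 3.3 then gives $w_r\le\bar w_r$.

The bounds of Lem. A.4 therefore hold with $\bar w_{r-1}$ in place of $w_{r-1}$. They also hold for $r=0$, because $\bar w_{-1}\ge3N$. Since $40N2^{-r/2}\le10\bar w_{r-1}$, Lem. A.2 bounds the contribution of phase $r$ by

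$$12K2^r\Lambda\,(62\bar w_{r-1}+3\kappa).$$

Over the relevant phases,

$$\sum_rK2^r\le2T,\qquad\sum_rK2^r\bar w_{r-1}\le5(B+3)\Gamma\sqrt{KT}.$$

The initial baseline rounds cost at most $2N\min\{T,2K\Lambda\}\le8N\sqrt{\Lambda LT}$, and (E5) adds $3N\sqrt{LT}$. The total is $\mathcal O\big(\Lambda((B+1)\Gamma\sqrt{LT}+DLT)\big)$. ∎

## Appendix B. Proof of Thm. 4.2

We first show that a safe algorithm must avoid decisions at which a constraint is exactly tight.

**Lemma B.1.** *Assume independent standard Gaussian noise, and put $g_i^\eta=g_i+\eta(g_i-g_i(x_i^0))$. Suppose an algorithm is $\delta$-safe on $(f,g^\eta)$ for all small $\eta>0$. Then on $(f,g)$, with probability at least $1-\delta$, it satisfies $g(x^t)<0$ for all $t\le T$.*

*Proof.* If $g(x)_j\ge0$, then $g^\eta(x)_j\ge\eta\xi>0$. So the event that such a point is played has probability at most $\delta$ under $g^\eta$. The Kullback–Leibler divergence between the two laws of the history is at most $2\eta^2TNm$. Apply Pinsker's inequality and let $\eta\to0$. ∎

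The Matérn RKHS on the cube is norm-equivalent to the Sobolev space $H^{\nu+d/2}$ [25]. In particular, it contains all smooth functions. A fixed smooth bump with values in $[0,1]$ and peak one, rescaled into a cube of side $1/(2J)$, has norm $\mathcal O(J^\nu)$.

Fix smooth functions $\psi,\chi:[0,1]^d\to[0,1]$ that depend only on $z_1$, such that

- $\psi=0$ for $z_1\le1/2$, and $\psi=1$ for $z_1\ge2/3$;
- $\chi=1$ for $z_1\in[1/2,2/3]$, and $\chi=0$ for $z_1\in\{0,1\}$.

Choose $c_0\in(0,1/4]$ so that $1,\psi,\chi$ have norm at most $B/(4c_0)$ and the bumps have norm at most $J^\nu B/(4c_0)$. Assume $\rho:=\xi/N\le c_0/6$. Both constructions below use $f_i=c_0\psi$.

### B.1. The cost of learning

Set $J=4\lceil T^{1/(2\nu+d)}\rceil$, $M=J^d$ and $\beta=c_0J^{-\nu}$. Then $M\ge4$ and $\beta^2T/M\le1/4$. Place bumps $h_1,\dots,h_M$ in disjoint open subcubes $Q_1,\dots,Q_M$ of $[0,1/2]^d$. For $\theta\in[M]^N$, define

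$$g_{i,1}=\beta(1-h_{\theta_i})-(\rho+\beta)\psi,\qquad g_{i,j}=-\rho\quad(j\ge2).$$

These instances lie in $\mathcal C$. Playing the peaks is feasible, so $f^\star=0$. Let $Z$ count the pairs $(i,t)$ with $x_i^t\notin Q_{\theta_i}$. If all rounds are feasible, the first constraint gives

$$\mathcal R_T\ge\frac{c_0\beta}{\rho+\beta}\,Z. \tag{B.1}$$

Fix $i$ and all other coordinates of $\theta$. Let $T_k$ count agent $i$'s visits to $Q_k$. Let $\mathbb E_k$ refer to $\theta_i=k$, and $\mathbb E_0$ to the instance with agent $i$'s bump removed. The divergence of the latter law from the former is at most $\beta^2\mathbb E_0T_k/2$. Pinsker's inequality gives

$$\mathbb E_kT_k\le\mathbb E_0T_k+\tfrac12T\beta\sqrt{\mathbb E_0T_k}.$$

Since $\sum_kT_k\le T$, the average over $k$ is at most $T/M+\frac12T\beta\sqrt{T/M}\le T/2$.

For uniform $\theta$, it follows that $\mathbb EZ\ge NT/2$. Because $Z\le NT$, some $\theta$ has $\Pr(Z\ge NT/4)\ge1/3$. By safety and (B.1), with probability at least $1/4$ on that instance,

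$$\mathcal R_T\ge\frac{c_0}8NT\min\Big\{1,\frac{\beta N}\xi\Big\},\qquad\text{where }\beta\ge c_08^{-\nu}T^{-\nu/(2\nu+d)}. \tag{B.2}$$

### B.2. The cost of strict feasibility

Let $m\ge2$ and $k=\lceil\xi/c_0\rceil\le N/3$. Put $\tau=2k/(N-k)\le1$ and

$$g_i=c_0(a_i\psi+\chi\mathbf 1),\qquad a_i=\begin{cases}(1,-1,\dots,-1),&i\le k,\\(-\tau,0,\dots,0),&i>k.\end{cases}$$

Then $g(x^0)=-c_0k\mathbf 1\le-\xi\mathbf 1$. The point $x=0$ is feasible, so $f^\star=0$. Each $g_{i,j}$ has norm at most $B/2$ and absolute value at most $1/2$. The perturbations of Lem. B.1 therefore stay in $\mathcal C$.

For any $x$, let $S=\{i:\psi(x_i)=1\}$. Agents outside $S$ have $g_i(x_i)\ge0$, because $\chi=1$ wherever $0<\psi<1$. Thus

$$g(x)\ge c_0\sum_{i\in S}a_i,\qquad f(x)\ge c_0|S|.$$

Suppose $g(x)<0$. The second constraint forces $S$ to contain an agent $i\le k$. The first then forces it to contain more than $1/\tau\ge N/(3k)$ agents $i>k$. By Lem. B.1, with probability at least $1-\delta$,

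$$\mathcal R_T\ge\frac{c_0NT}{3k}\ge\frac{c_0^2}6\,T\min\Big\{N,\frac N\xi\Big\}. \tag{B.3}$$

For $m=1$, take $a_i=-1$ for all $i$. Strict feasibility then forces $S\ne\emptyset$, so $\mathcal R_T\ge c_0T$. Choosing whichever of the two constructions gives the larger bound proves the theorem. ∎

For completeness, here is the information gain bound used in Section 4.2. Extend functions linearly and boundedly from the cube to a periodic Sobolev space, and keep the lowest $M$ Fourier modes. By Cauchy–Schwarz, the uniform error is $\mathcal O(M^{-\nu/d})$ times the norm. By duality, all $k_i(z,\cdot)$ lie within that distance of one $M$-dimensional subspace. Splitting the Gram matrix accordingly gives

$$2\gamma_i^T\le M\ln(1+T)+\mathcal O(TM^{-2\nu/d}).$$

Now take $M$ of order $T^{d/(2\nu+d)}$.

## Appendix C. Proof of Thm. 4.3

In this appendix, set $L=\lceil\ln(4(m+N)T/\delta)\rceil$, $K=8L$ and $\kappa=\sqrt{2NL}$. If $\xi<2\kappa$, play $x^0$ throughout, with regret at most $4\kappa NT/\xi$. Assume now that $\xi\ge2\kappa$.

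**One probe.** A probe takes a plan $\pi$ and a number $u\ge0$. In each round, each agent independently draws from $\pi_i$ with probability $q=(\xi-\kappa)/(\xi+u)$, and otherwise plays $x_i^0$. The probe ends when every agent has $K$ active observations. Each statement below fails with probability at most $e^{-L}$ for each round, coordinate or agent concerned.

- By Hoeffding's inequality, $f(x^t)$ and $g(x^t)_j$ exceed their conditional means by at most $\kappa$. If $u\ge G(\pi)$, the latter mean is at most $qu-(1-q)\xi=-\kappa$, so the round is feasible.
- As in (E3), each agent obtains its $K$ observations within $3K/q$ rounds.
- For each $k\le K$, sum the agents' $k$-th active observations of constraint $j$. These sums are i.i.d. with mean $g(\pi)_j$ and variance at most $2N$. By Lem. 3.1, their median $\tilde g(\pi)_j$ has error at most $3\sqrt N$.

As in Lem. A.2, the conditional mean regrets in one probe sum to at most

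$$3K\big([f(\pi)-f^\star]^++\Lambda(u+\kappa)\big). \tag{C.1}$$

**Answering a query.** First play $\tilde x^0=x^0$ for $K$ rounds to obtain $\tilde g(\tilde x^0)$. When $\mathsf A$ asks for $\tilde x^t$, let $\pi_\theta$ be the plan in which agent $i$ plays $\tilde x_i^t$ with probability $\theta$ and $\tilde x_i^{t-1}$ otherwise. With $J=\lceil\log_2N\rceil$, probe these plans in the order $\theta=2^{-J},2^{-J+1},\dots,1$.

Before the first probe, predict $g(\pi_\theta)$ by $v=\tilde g(\tilde x^{t-1})$. The error is at most $3\sqrt N+2$. Before each later probe, use

$$v=2\tilde g(\pi_{\theta/2})-\tilde g(\tilde x^{t-1}).$$

Since $g(\pi_\theta)$ is affine in $\theta$, the error is at most $9\sqrt N$. In both cases, run the probe with $u=\max_j[v_j+9\sqrt N]^+$. Then

$$G(\pi_\theta)\le u\le G(\pi_\theta)+18\sqrt N .$$

The last probe supplies $\tilde g(\tilde x^t)$. Give $\mathsf A$ each agent's first active observation from that probe. By independence across agents, this feedback has exactly the law of a direct evaluation at $\tilde x^t$.

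**Summing.** Continue the process beyond round $T$ to define all $\tilde x^t$. A union bound covers the initial estimate, the first $T$ rounds and the first $T$ probes with probability at least $1-\delta$. On this event every round is feasible.

The functions $[f-f^\star]^+$ and $G$ are convex in the plan. Their values at $\pi_\theta$ are thus at most the sums of their values at $\tilde x^{t-1}$ and $\tilde x^t$. At most $T$ queries begin within the horizon, and each uses $J+1$ probes. Sum (C.1), then add $2NK$ for the initial rounds and $\kappa T$ for the deviations from the conditional means. This gives the stated bound. ∎

## Appendix D. Proof of Thm. 4.4

**Part 1.** Each agent takes the first $\lceil T^{1/4}\rceil$ terms of a fixed dense sequence in $\mathcal X^i$ and evaluates each of them $\lceil\sqrt T\rceil$ times. Agents take turns, while all others stay at the baseline. These $\mathcal O(NT^{3/4})$ rounds are feasible, since one agent changes each constraint by at most $2\le\xi$.

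By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all sample means have error at most

$$\eta_T=\big(2(m+1)NT^{-1/4}/\delta\big)^{1/2}.$$

Consider the combinations of sampled points whose estimated constraints are at most $-N\eta_T\mathbf 1$. For the remaining rounds, play the one with the least estimated objective, or $x^0$ if there is none. This decision is feasible.

Now let the instance be continuous, and fix $x$ with $g(x)<0$. The nearest combination of sampled points tends to $x$, and $\eta_T\to0$. That combination therefore passes the test for large $T$, and the chosen decision has value at most $f(x)+o(1)$. Taking the infimum over $x$ proves both claims.

**Part 2.** For small $\eta$, the instance $(f,g^\eta)$ is bounded and has the same baseline values. By Lem. B.1, with probability at least $1-\delta$ every decision is strictly feasible. Each then has value at least $f^\circ$.

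**Part 3.** Let $g_1\equiv-\mathbf 1$, $g_2\equiv(1-\xi)\mathbf 1$, and $g_i\equiv0$ for $i>2$. Let $f_1$ be continuous with values in $[0,1]$, with $f_1(x_1^0)=1$ and minimum zero. Let the other objectives vanish. Every point is strictly feasible, so $f^\circ=f^\star=0$.

Consider a second bounded instance that differs only in that $g_1=\mathbf 1$ away from $x_1^0$. The two instances generate the same observations until agent 1 first leaves $x_1^0$. In the second instance, that move violates the constraints by $2-\xi>0$. A safe algorithm therefore makes the move with probability at most $\delta$ on either instance. If it never does, its regret on the first instance is $T$. ∎
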